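\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ub}{\overline{u}}
\newcommand{\yb}{\overline{y}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\pb}{\overline{p}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Point forces in optimal control of the VCHE]{Directionally sparse optimal controls of the three-dimensional viscous Camassa--Holm equations are generically finite sums of point forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study velocity tracking for the three-dimensional viscous Camassa--Holm equations in a smooth bounded domain, with observation on the whole cylinder and a directionally sparse cost on measure-valued controls. For each value of the sparsity parameter and an open dense set of $L^2$ targets, the optimal control is unique, consists of finitely many point forces, and is nondegenerate. Locally, the number of points is constant, and their positions and signals are $C^1$ functions of the target and the sparsity parameter. For these targets, a small Tikhonov term with parameter $\gamma$ replaces each point by one convex region, asymptotically an ellipsoid of size $\gamma^{1/5}$. For an arbitrary target, the support is almost surely finite after an explicit, arbitrarily small random modulation of the sparsity parameter in space. The data need not be small.
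\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\Omega\subset\R^3$ is a bounded domain of class $C^\infty$, $Q=\Omega\times(0,T)$ and $E=L^2(0,T)^3$. Given a target $y_d\in L^2(Q)^3$ and a sparsity parameter $\kappa>0$, we study the problem
\[
(\mathbf P)\qquad \min_{u\in\cM(\Omega;E)}\ J(u)=\frac12\iint_Q|y-y_d|^2\,dx\,dt+\kappa j(u).
\]
The control $u$ is an $E$-valued measure on $\Omega$, and $j(u)=|u|(\Omega)$ is its total variation. On functions, this is the directional sparsity term
\[
j(u)=\int_\Omega\|u(x)\|_{L^2(0,T)^3}\,dx .
\]
The velocity $y$ is determined by the viscous Camassa--Holm equations (VCHE)
\begin{equation}\label{vche}
\begin{cases}
\partial_t(y-\alpha^2\Delta y)+\nu(Ay-\alpha^2\Delta Ay)+\nabla\pi\\
\hspace{60pt}=y\times\big(\nabla\times(y-\alpha^2\Delta y)\big)+u&\text{in }Q,\\
\nabla\cdot y=0&\text{in }Q,\\
y=Ay=0&\text{on }\partial\Omega\times(0,T),\\
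y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $A$ is the Stokes operator. The constants $\alpha,\nu,T>0$ and the datum $y_0\in D(A)$ are arbitrary and fixed. By an optimal control we always mean a global minimizer.

The VCHE, also called the Navier--Stokes-$\alpha$ equations, are a model of averaged turbulent flow. Their global well-posedness was proved in \cite{FHT} for periodic flows and in \cite{MS} for bounded domains. Giang \cite{G} recently considered their optimal control with three sparsity terms, one of which is $j$, together with a Tikhonov term and box constraints. That paper treats existence, optimality conditions and, using a second-order condition, stability as $\kappa\to0$. Its motivation is to find small regions in which to place controllers. This raises the questions that we address here: how many regions are selected, how small are they, and how do they move with $\kappa$?

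Directional sparsity goes back to \cite{HSW}, and its measure-valued form to \cite{KPV}. Measure-valued controls of the two-dimensional Navier--Stokes equations were studied in \cite{CK}. In such problems, the first-order conditions confine the control to the set where the adjoint state has maximal norm, but do not limit the size of that set. Convex problems with finitely many observations have finitely supported solutions \cite{BC}. Beyond that case, one usually \emph{assumes} that the maximum is attained at finitely many points and is nondegenerate. Hypotheses of this kind underlie support recovery \cite{DP}, finite element error estimates \cite{LVW} and fast convergence of algorithms \cite{Ch,PW}. Wachsmuth and Walter \cite{WW} relate them to no-gap second-order conditions. Genericity has been studied for the bang-bang property \cite{DW}, but we know of no earlier proof that this finite structure is generic for a flow control problem.

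We prove the following.
\begin{enumerate}
\item For every $\kappa>0$ and an open dense set of targets, $(\mathbf P)$ has a unique solution, and it has the form
\[
\ub=\sum_{i=1}^N v_i(t)\,\delta_{x_i},\qquad 0\le N<\infty .
\]
The nondegeneracy and second-order conditions hold. Locally, $N$ is constant and $x_i,v_i$ are $C^1$ functions of $(y_d,\kappa)$. This is our main result, Theorem \ref{main}.
\item For these targets, add the term $\frac\gamma2\|u\|^2_{L^2(Q)^3}$ to $J$. For small $\gamma$, every optimal control acts on exactly $N$ convex regions. After rescaling by $\gamma^{-1/5}$ they converge to explicit ellipsoids (Theorem \ref{shape}). This covers problem $(\mathbf P_3)$ of \cite{G} with quadratic tracking and sufficiently wide bounds.
\item For \emph{every} target, an explicit random modulation of $\kappa$ in space, of size $\varepsilon$, almost surely makes all optimal controls finitely supported. The expected number of points is $O(1/\varepsilon)$ (Theorem \ref{random}).
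\end{enumerate}

The proofs depend on the structure of \eqref{vche}. Point forces produce states of finite energy, which fails for the three-dimensional Stokes system. These states are singular exactly where we need two classical derivatives of the adjoint state, and a cancellation in the nonlinear term provides those derivatives. The main difficulty is that the nonlinear term contributes to the second variation a form of order $H^1$ with no fixed sign. The $L^2$ tracking term cannot absorb it, even for small data. We therefore subtract from $J$ a small quadratic form of order $H^{9/8}$. This order is above $1$, which forces the support of a minimizer to be finite. It is also below $5/4$, which allows the subtraction to be replaced by a small $L^2$ change of the target. Perturbations that produce strong minimizers are classical, see \cite{As}; here the choice of the order yields the finiteness.

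Section 2 develops the state and adjoint equations for rough forces. Sections 3 and 4 give existence and first-order conditions. In Section 5 we show that finite support and second-order conditions hold for a dense set of targets. The three results above are proved in Section 6.

\section{Preliminaries}

\subsection{Function spaces and inequalities for the nonlinear terms}

Let $\mathcal V$ be the space of divergence-free fields in $C_c^\infty(\Omega)^3$, and let $H$ and $V$ be its closures in $L^2(\Omega)^3$ and $H^1_0(\Omega)^3$. Let $\{w_k\}$ be an orthonormal basis of $H$ with $Aw_k=\mu_kw_k$ and $0<\mu_1\le\mu_2\le\cdots$. For $s\in\R$, the space $V_s=D(A^{s/2})$ has the norm $|y|_s^2=\sum_k\mu_k^s\langle y,w_k\rangle^2$. It contains $\mathcal V$. Stokes regularity \cite{T} and interpolation give $V_s\hookrightarrow H^s(\Omega)^3$ for $0\le s\le4$.

We write $\|\cdot\|_s$ for the norm of $L^2(V_s)=L^2(0,T;V_s)$. Brackets denote duality pairings, in space or in space-time. Set $M=I+\alpha^2A$ and
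\begin{gather*}
W_s=L^2(V_s)\cap H^1(0,T;V_{s-2})\hookrightarrow C([0,T];V_{s-1}),\\
\cH=L^2(V_0),\quad U=L^2(V_{-7/4}),\quad Y=W_{9/4},\quad Z=\{q\in W_4:q(T)=0\}.
\end{gather*}
By expansion in the $w_k$,
\begin{equation}\label{maxreg}
z\mapsto\big(M(z_t+\nu Az),z(0)\big)\ \text{ is an isomorphism }\ W_s\to L^2(V_{s-4})\times V_{s-1}.
\end{equation}
The embedding $Y\hookrightarrow L^2(V_2)\cap C([0,T];V_1)$ is compact by the Aubin--Lions--Simon theorem \cite{Si}.

Replacing $y_d$ by its orthogonal projection onto $\cH$ changes $J$ by a constant. We therefore take $y_d\in\cH$. Open sets and dense sets in $\cH$ have preimages of the same kind in $L^2(Q)^3$.

For $y,z\in V_2$ define
\[
\langle B(y,z),\varphi\rangle=-\big(Mz,(y\cdot\nabla)\varphi-(\varphi\cdot\nabla)y\big).
\]
This is the weak form of $-y\times(\nabla\times Mz)$, denoted by $\widetilde B(y,Mz)$ in \cite{FHT,G}. Clearly $\langle B(y,z),y\rangle=0$. Put
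\[
\beta(y,z,\varphi)=\langle B(y,z)+B(z,y),\varphi\rangle .
\]
The last two estimates below come from the known divergence form of the nonlinearity, cf.\ \cite{MS}.

\begin{lemma}
For $y,z\in V_2$ and $\varphi\in V_3$,
\begin{align}
|B(y,z)|_{-7/4}&\le C|y|_1|z|_2,\label{B1}\\
|\beta(y,z,\varphi)|&\le C|y|_1|z|_1|\varphi|_3,\label{B2}\\
|\beta(y,z,\varphi)|&\le C|y|_2|z|_0|\varphi|_3.\label{B3}
\end{align}
\end{lemma}

\begin{proof}
Estimate \eqref{B1} follows from $H^1\subset L^6$ and $H^{7/4}\subset W^{1,3}\cap L^\infty$.

The field $w=(z\cdot\nabla)\varphi-(\varphi\cdot\nabla)z=\nabla\times(\varphi\times z)$ is divergence-free and belongs to $H^1_0(\Omega)^3$. Hence $w\in V$ and $(Mz,w)=(z,w)+\alpha^2(\nabla z,\nabla w)$. The terms in which $\varphi$ is not differentiated are $(z,(\varphi\cdot\nabla)z)$ and $(\partial_kz,(\varphi\cdot\nabla)\partial_kz)$, and they vanish. With summation over repeated indices, what remains is
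\begin{align*}
\langle B(z,z),\varphi\rangle={}&-\int_\Omega z_iz_l\,\partial_l\varphi_i\,dx\\
&+\alpha^2\int_\Omega\partial_kz_i\,\big(\partial_k\varphi_l\,\partial_lz_i-\partial_kz_l\,\partial_l\varphi_i-z_l\,\partial_l\partial_k\varphi_i\big)\,dx .
\end{align*}
By polarization, $\beta(y,z,\varphi)$ is a linear combination of integrals of products of the types
\[
y\,z\,\nabla\varphi,\qquad \nabla y\,\nabla z\,\nabla\varphi,\qquad y\,\nabla z\,\nabla^2\varphi,\qquad z\,\nabla y\,\nabla^2\varphi .
\]
Since $\|\nabla\varphi\|_{L^\infty}+\|\nabla^2\varphi\|_{L^6}\le C|\varphi|_3$, we obtain \eqref{B2}. For \eqref{B3}, integrate by parts to remove the derivative from $z$, which vanishes on $\partial\Omega$. Then $z$ is multiplied by products of the types $y\nabla\varphi$, $\nabla^2y\nabla\varphi$, $\nabla y\nabla^2\varphi$ and $y\nabla^3\varphi$. Each has $L^2$ norm at most $C|y|_2|\varphi|_3$.
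\end{proof}

By \eqref{B3}, the formula $\langle K(y)z,\varphi\rangle=\beta(y,z,\varphi)$ defines $K(y)\in\mathcal L(H,V_{-3})$, with adjoint $K(y)^*\in\mathcal L(V_3,H)$. Both have norm at most $C|y|_2$.

\subsection{The linearized and adjoint equations}

For $y\in Y$ let
\[
L_yz=M(z_t+\nu Az)+K(y)z,\qquad L_y^*q=M(-q_t+\nu Aq)+K(y)^*q .
\]

\begin{lemma}\label{lin}
For $y\in Y$, the operators
\begin{gather*}
L_y:\{z\in Y:z(0)=0\}\to U,\qquad L_y:\{z\in W_1:z(0)=0\}\to L^2(V_{-3}),\\
L_y^*:Z\to\cH
\end{gather*}
are isomorphisms. The inverses of the last two are bounded in terms of $\|y\|_2$, and they depend continuously on $y$ with respect to this norm.
\end{lemma}

\begin{proof}
The operators are bounded by \eqref{B1} and \eqref{B3}. We use Galerkin approximations in the basis $\{w_k\}$, and test the three equations with $z$, $A^{-1}z$ and $A^2q$, respectively. The principal parts control the norm of $L^\infty(V_r)\cap L^2(V_{r+1})$ with $r=1,0,3$. The remaining terms satisfy
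\begin{align*}
|\beta(y,z,z)|=|\langle B(y,z),z\rangle|&\le C|y|_1|z|_1^{1/4}|z|_2^{7/4},\\
|\beta(y,z,A^{-1}z)|&\le C|y|_2|z|_0|z|_1,\\
|\beta(y,A^2q,q)|&\le C|y|_2|q|_3|q|_4 .
\end{align*}
Young's and Gronwall's inequalities apply, with the integrable coefficient $|y|_1^8$ in the first case and $|y|_2^2$ in the other two. The resulting bounds, together with \eqref{B1} and \eqref{B3}, bound the terms containing $K$ in $U$, $L^2(V_{-3})$ and $\cH$. Now \eqref{maxreg} gives bounds in $Y$, $W_1$ and $Z$, and weak limits solve the equations. The same test functions are admissible for solutions in these spaces, so the solutions are unique. Finally, by \eqref{B3} the last two operators are continuous affine functions of $y\in L^2(V_2)$, and inversion is continuous.
\end{proof}

We write $G_y=L_y^{-1}\in\mathcal L(L^2(V_{-3}),L^2(V_1))$. Integration by parts in time gives
\begin{equation}\label{dual}
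\langle L_yz,q\rangle=\langle z,L_y^*q\rangle\qquad\text{for }z\in W_1,\ z(0)=0,\ q\in Z .
\end{equation}
Thus $G_y^*\in\mathcal L(L^2(V_{-1}),L^2(V_3))$ extends $(L_y^*)^{-1}$.

\subsection{The control-to-state mapping}

\begin{definition}
For $u\in U$, a weak solution of \eqref{vche} is a function $y\in Y$ with $y(0)=y_0$ and $M(y_t+\nu Ay)+B(y,y)=u$ in $U$.
\end{definition}

\begin{theorem}\label{state}
Each $u\in U$ has a unique weak solution $S(u)$. The mapping $S:U\to Y$ is bounded on bounded sets and of class $C^1$, with $S'(u)h=G_{S(u)}h$. If $u_n\rightharpoonup u$ in $U$, then $S(u_n)\to S(u)$ weakly in $Y$ and strongly in $L^2(V_2)$. For $y=S(u)$ and $\tilde y=S(\tilde u)$,
\begin{equation}\label{secant}
\tilde y-y=G_{(y+\tilde y)/2}(\tilde u-u).
\end{equation}
\end{theorem}

\begin{proof}
The Galerkin approximations satisfy
\[
\tfrac12\tfrac{d}{dt}\big(|y|_0^2+\alpha^2|y|_1^2\big)+\nu\big(|y|_1^2+\alpha^2|y|_2^2\big)=\langle u,y\rangle ,
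\]
so they are bounded in $L^\infty(V_1)\cap L^2(V_2)$. By \eqref{B1} and \eqref{maxreg} they are bounded in $Y$. The compact embedding of $Y$ and \eqref{B1} allow us to pass to the limit. The identity $B(\tilde y,\tilde y)-B(y,y)=K(\frac{y+\tilde y}2)(\tilde y-y)$ gives \eqref{secant}, and hence uniqueness. The same passage to the limit then proves the weak continuity. Differentiability follows from Lemma \ref{lin} and the inverse function theorem.
\end{proof}

\subsection{The control space}

The space $\cM=\cM(\Omega;E)$ is the dual of the separable space $C_0(\Omega;E)$. Every $u\in\cM$ has a polar decomposition $du=\sigma\,d|u|$ with $\|\sigma(x)\|_E=1$; see \cite[Section 2]{PW}. The embeddings $H^{7/4}\subset C^{0,1/4}$ and $H^{k+2}\subset C^{k,1/2}$ give
\begin{equation}\label{emb}
\begin{gathered}
L^2(V_{7/4})\hookrightarrow C_0(\Omega;E)\cap C^{0,1/4}(\overline\Omega;E),\\
L^2(V_3)\hookrightarrow C^{1,1/2}(\overline\Omega;E),\qquad Z\hookrightarrow C^2(\overline\Omega;E).
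\end{gathered}
\end{equation}
Hence each $u\in\cM$ defines an element of $U$, and weak-$*$ convergence in $\cM$ implies weak convergence in $U$. The mapping $\cM\to U$ is not injective, because it annihilates gradients.

To localize, we need a divergence-free substitute for a bump function. We use a matrix kernel of the type introduced in \cite{NW}.

\begin{lemma}\label{bump}
There are $c_0\in(0,1)$ and $\Phi\in C_c^\infty(B_1(0);\R^{3\times3})$, with divergence-free columns, such that $\Phi(0)=I$ and
\[
|\Phi(x)e|\le(1-c_0|x|^2)|e|\qquad\text{for }|x|\le1,\ e\in\R^3 .
\]
\end{lemma}

\begin{proof}
Take a real radial function $0\ne\phi\in C_c^\infty(B_{1/2}(0))$ and put $\theta=\phi*\phi$. Then $\hat\theta=\hat\phi^{\,2}>0$ almost everywhere. The symmetric matrix $\nabla^2\theta-(\Delta\theta)I$ has divergence-free columns, and at $0$ it is a positive multiple of $I$. Normalize it to obtain $\Phi$. For a constant $c>0$ and all $|e|=1$,
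\[
1\mp e\cdot\Phi(x)e=c\int_{\R^3}\big(1\mp\cos(x\cdot\xi)\big)\,|\xi\times e|^2\,\hat\theta(\xi)\,d\xi .
\]
Both integrals are positive for $x\ne0$, so the eigenvalues of $\Phi(x)$ lie in $(-1,1)$. Near $0$ the eigenvalues are positive, and Taylor expansion of the cosine bounds them by $1-c'|x|^2$ with $c'>0$. The estimate follows by compactness.
\end{proof}

Given distinct points $x_1,\dots,x_N\in\Omega$, we choose $\rho>0$ so that the closed balls $\overline B_\rho(x_i)$ are disjoint and contained in $\Omega$, and write $\Phi_i(x)=\Phi((x-x_i)/\rho)$. If $\lambda\in Z$, then $\lambda(x_i)\in H^1(0,T)^3$ vanishes at $T$. Therefore the field $\Phi_i\lambda(x_i):(x,t)\mapsto\Phi_i(x)\lambda(x_i,t)$ belongs to $Z$.

\section{Existence of optimal solutions}

Write $F(u)=\frac12\|S(u)-y_d\|_0^2$, so that $J=F+\kappa j$.

\begin{theorem}\label{exist}
Problem $(\mathbf P)$ has a solution. If $(y_d^n,\kappa_n)\to(y_d,\kappa)$ in $\cH\times(0,\infty)$ and $u_n$ is optimal for $(y_d^n,\kappa_n)$, then $\{u_n\}$ is bounded in $\cM$, and its weak-$*$ limit points are optimal for $(y_d,\kappa)$.
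\end{theorem}

\begin{proof}
Comparison with $u=0$ bounds both $\{u_n\}$ and any minimizing sequence. Along a weak-$*$ convergent subsequence, the tracking term converges by Theorem \ref{state}, and $j$ is lower semicontinuous. Both assertions follow.
\end{proof}

\section{First-order necessary optimality conditions}

The adjoint state of a control $u$ with state $y$ is
\[
\lambda=(L_y^*)^{-1}(y-y_d)\in Z .
\]
By \eqref{dual}, $F'(u)h=\langle h,\lambda\rangle$. Lemma \ref{lin} and Theorem \ref{state} show that
\begin{equation}\label{adjconv}
u_n\overset{*}{\rightharpoonup}u\text{ in }\cM,\quad y_d^n\to y_d\text{ in }\cH\qquad\Longrightarrow\qquad\lambda_n\to\lambda\text{ in }Z .
\end{equation}

\begin{theorem}\label{first}
If $\ub$ is optimal, with adjoint state $\lb$, then
\begin{equation}\label{foc}
\|\lb(x)\|_E\le\kappa\ \text{ in }\Omega,\qquad \|\lb(x)\|_E=\kappa\ \text{ on }\supp\ub,\qquad d\ub=-\kappa^{-1}\lb\,d|\ub| .
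\end{equation}
\end{theorem}

\begin{proof}
Since $j$ is convex, $\langle u-\ub,\lb\rangle+\kappa j(u)-\kappa j(\ub)\ge0$ for all $u$. Taking $u=0$ and $u=2\ub$ gives $\langle\ub,\lb\rangle+\kappa j(\ub)=0$. Taking $u=e\delta_x$ with $e\in E$ then gives the first assertion. The other two follow from the polar decomposition and the equality case of the Cauchy--Schwarz inequality.
\end{proof}

Because the equation is quadratic, $F$ has an exact expansion. For $q\in Z$ and $z\in Y$ put
\[
\mathcal Q_q(z)=\frac12\|z\|_0^2-\int_0^T\langle B(z,z),q\rangle\,dt .
\]

\begin{lemma}
Let $u,\ub\in U$, let $\lb$ be the adjoint state of $\ub$, and let $z=S(u)-S(\ub)$. Then
\begin{equation}\label{exact}
F(u)-F(\ub)=\langle u-\ub,\lb\rangle+\mathcal Q_{\lb}(z).
\end{equation}
Moreover, for all $q\in Z$ and $z\in Y$,
\begin{equation}\label{Qbound}
|\mathcal Q_q(z)|\le C(1+\|q\|_Z)\|z\|_1^2 .
\end{equation}
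\end{lemma}

\begin{proof}
With $\yb=S(\ub)$ we have $F(u)-F(\ub)=\langle z,L_{\yb}^*\lb\rangle+\frac12\|z\|_0^2$ and $L_{\yb}z=u-\ub-B(z,z)$. Now use \eqref{dual}. The bound follows from \eqref{B2} and $Z\hookrightarrow C([0,T];V_3)$.
\end{proof}

\section{Second-order optimality conditions}

For $p=(v_i,x_i)_{i=1}^N$, with $v_i\in E\setminus\{0\}$ and distinct $x_i\in\Omega$, set
\[
u_p=\sum_{i=1}^Nv_i\delta_{x_i},\qquad f(p)=J(u_p)=F(u_p)+\kappa\sum_{i=1}^N\|v_i\|_E .
\]
Moving a point force produces a dipole, which does not belong to $U$. The smoothness of $f$ therefore needs a separate argument.

\begin{lemma}\label{smooth}
The mapping $p\mapsto S(u_p)$ is of class $C^1$ into $L^2(V_1)$. The gradient $\nabla_pf$ exists and is of class $C^1$ in $(p,y_d,\kappa)$.
\end{lemma}

\begin{proof}
By \eqref{emb}, $p\mapsto u_p$ is continuous into $U$ and $C^1$ into $L^2(V_{-3})$. Thus $y=S(u_p)$ is continuous into $Y$. By \eqref{secant} and the continuity of $y\mapsto G_y$, it is $C^1$ into $L^2(V_1)$, with derivative $G_y\circ D_pu_p$. Hence
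\[
\nabla_{v_i}f=\lambda(x_i)+\kappa\frac{v_i}{\|v_i\|_E},\qquad\nabla_{x_i}f=(v_i,\nabla\lambda(x_i))_E ,
\]
where $\lambda$ is the adjoint state of $u_p$. It depends continuously on $(p,y_d)$ in $Z$. For a second pair $(\tilde p,\tilde y_d)$, subtracting the adjoint equations gives
\[
\tilde\lambda-\lambda=G_{\tilde y}^*\big[(\tilde y-y)-(\tilde y_d-y_d)-K(\tilde y-y)^*\lambda\big].
\]
By \eqref{B2}, $(z,\lambda)\mapsto K(z)^*\lambda$ extends to a bounded bilinear mapping from $L^2(V_1)\times Z$ to $L^2(V_{-1})$. It follows that $(p,y_d)\mapsto\lambda$ is $C^1$ into $L^2(V_3)$.

Now consider $(x,p,y_d)\mapsto(\lambda(x),\nabla\lambda(x))$. Its partial derivative in $(p,y_d)$ exists and is continuous by the second embedding in \eqref{emb}. Its partial derivative in $x$ exists and is continuous by the third. This mapping is therefore $C^1$, and so is $\nabla_pf$.
\end{proof}

\begin{definition}\label{regular}
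A pair $(y_d,\kappa)$ is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Problem $(\mathbf P)$ has exactly one solution, and it has the form $\ub=u_{\pb}$ with $\pb=(\overline v_i,\overline x_i)_{i=1}^N$ and $N\ge0$.
\item[(R2)] The function $\psi=\|\lb(\cdot)\|_E$ satisfies $\psi<\kappa$ outside $\{\overline x_1,\dots,\overline x_N\}$, and the matrices $H_i=-\nabla^2\psi(\overline x_i)$ are positive definite.
\item[(R3)] The Hessian $\nabla_p^2f(\pb)$ is coercive on $(E\times\R^3)^N$.
\end{itemize}
\end{definition}

\begin{theorem}\label{dense}
For every $\kappa>0$, the targets $y_d$ for which $(y_d,\kappa)$ is regular are dense in $\cH$.
\end{theorem}

\begin{proof}
Fix $y_d$ and put
\[
R=1+\frac1{2\kappa}\big(\|S(0)-y_d\|_0+1\big)^2,\qquad\mathcal B=\{u\in\cM:j(u)\le R\}.
\]
Consider any target within distance $1$ of $y_d$. A control whose cost does not exceed that of $0$ satisfies $j(u)\le R-1$. For such targets, the minimizers over $\mathcal B$ are therefore exactly the global minimizers, and they satisfy $j\le R-1$.

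\smallskip
\textbf{Step 1: a concave perturbation.} For $l\ge0$, let $c_l$ be $\cos(l\pi t/T)$ normalized in $L^2(0,T)$. Denote by $z_{kl}$ the coefficients of $z\in\cH$ in the orthonormal basis $\{c_lw_k\}$, and define
\[
(\Lambda z)_{kl}=(\mu_k^{9/8}+l)z_{kl},\qquad[z]^2=\langle\Lambda z,z\rangle .
\]
For $z\in Y$ we have $\sum\mu_k^{9/4}z_{kl}^2=\|z\|_{9/4}^2$ and $\sum(l\pi/T)^2z_{kl}^2=\|z_t\|_0^2$. Hence $\Lambda\in\mathcal L(Y,\cH)$. Since $Y$ embeds compactly in $\cH$, the form $[\cdot]^2$ is weakly sequentially continuous on $Y$. Also $[z]^2\ge\mu_1^{1/8}\|z\|_1^2$.

For $\varepsilon>0$, the functional $I(u)=J(u)-\frac\varepsilon2[S(u)]^2$ thus has a minimizer $\ub$ over $\mathcal B$. Set
\[
\yb=S(\ub),\qquad y_d^0=y_d+\varepsilon\Lambda\yb .
\]
As $S(\mathcal B)$ is bounded in $Y$, we have $\|y_d^0-y_d\|_0\le C\varepsilon$ with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon<1$, and let $J^0$ be the cost for the target $y_d^0$. For $u\in\mathcal B$ and $z=S(u)-\yb$,
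\begin{equation}\label{growth0}
\begin{aligned}
J^0(u)-J^0(\ub)&=J(u)-J(\ub)-\varepsilon\langle\Lambda\yb,z\rangle\\
&=I(u)-I(\ub)+\frac\varepsilon2[z]^2\ \ge\ \frac\varepsilon2[z]^2 .
\end{aligned}
\end{equation}
So $\ub$ is optimal for $y_d^0$. Its adjoint state $\lambda^0$ for this target satisfies \eqref{foc}.

\smallskip
\textbf{Step 2: the support is finite.} Let $\chi$ be a bounded real Borel function on $\Omega$. For small $|\tau|$, the control $u=(1+\tau\chi)\ub$ lies in $\mathcal B$ and $|u|=(1+\tau\chi)|\ub|$. By \eqref{foc},
\[
\langle u-\ub,\lambda^0\rangle+\kappa j(u)-\kappa j(\ub)=0 .
\]
Thus \eqref{exact}, \eqref{Qbound} and \eqref{growth0} yield $[z]^2\le C_*\|z\|_1^2$, with $C_*$ independent of $\chi$ and $\tau$. As $\tau\to0$, we have $z/\tau\to G_{\yb}(\chi\ub)$ in $Y$. The same inequality therefore holds on the whole linear space
\[
X=\{G_{\yb}(\chi\ub):\chi\text{ bounded and Borel}\}.
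\]
Only finitely many pairs $(k,l)$, say $n$, satisfy $\mu_k^{9/8}+l\le C_*\mu_k$. A nonzero $z\in Y$ whose coefficients vanish at these pairs has $[z]^2>C_*\|z\|_1^2$. Hence $\dim X\le n$.

Let $x_1,\dots,x_m$ be distinct points of $\supp\ub$, with associated matrices $\Phi_i$, and put
\[
h_i=\frac{\mathbf 1_{B_r(x_i)}\,\ub}{|\ub|(B_r(x_i))}.
\]
By \eqref{foc}, $\langle h_i,\Phi_k\lambda^0(x_k)\rangle\to-\kappa\delta_{ik}$ as $r\to0$. For small $r$, the $h_i$ are therefore linearly independent as elements of $U$. Since $G_{\yb}$ is injective, $m\le n$. We conclude that $\ub=u_{\pb}$ for some $\pb=(\overline v_i,\overline x_i)_{i=1}^N$ with $N\le n$.

\smallskip
\textbf{Step 3: a nondegenerate adjoint state.} Let $\Phi_i$ now be associated with the points $\overline x_i$. Put $\overline\sigma_i=\overline v_i/\|\overline v_i\|_E=-\lambda^0(\overline x_i)/\kappa$ and
\[
q=-\kappa\sum_{i=1}^N\Phi_i\overline\sigma_i\in Z,\qquad D(u)=\kappa j(u)+\langle u,q\rangle .
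\]
The field $q$ is a dual certificate in the sense of \cite{DP}. By Lemma \ref{bump}, $D\ge0$ and $D(\ub)=0$. Moreover, $D(u)=0$ implies $\supp u\subset\{\overline x_1,\dots,\overline x_N\}$.

For $0<s<1$ define
\[
\lambda^s=(1-s)\lambda^0+sq,\qquad y_d^s=\yb-L_{\yb}^*\lambda^s .
\]
Then $y_d^s\to y_d^0$ in $\cH$ as $s\to0$, and $\lambda^s$ is the adjoint state of $\ub$ for the target $y_d^s$. Let $J^s$ be the corresponding cost. The right-hand side of \eqref{exact} is affine in the adjoint state, so
\[
J^s(u)-J^s(\ub)=(1-s)\big(J^0(u)-J^0(\ub)\big)+s\big(D(u)+\mathcal Q_q(z)\big).
\]
By \eqref{Qbound} and \eqref{growth0}, for each sufficiently small $s>0$ there is $c>0$ such that
\begin{equation}\label{growth}
J^s(u)-J^s(\ub)\ge c\big(\|S(u)-\yb\|_1^2+D(u)\big)\qquad\text{for all }u\in\mathcal B .
\end{equation}
Fix such an $s$ with $\|y_d^s-y_d\|_0<1$. Then $\ub$ is optimal for $y_d^s$.

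On $B_\rho(\overline x_i)$ we have
\[
\|\lambda^s(x)\|_E\le\kappa-s\kappa c_0\rho^{-2}|x-\overline x_i|^2,
\]
with equality at $\overline x_i$. Outside these balls, $\|\lambda^s(x)\|_E\le(1-s)\kappa$. As $\lambda^s\in C^2(\overline\Omega;E)$, condition (R2) follows.

\smallskip
\textbf{Step 4: uniqueness and coercivity.} Let $u$ be optimal for $y_d^s$. By \eqref{growth}, it is supported in the points $\overline x_i$ and $S(u)=\yb$. The state equation gives $u=\ub$ in $U$. Testing with $\Phi_ie$, $e\in E$, shows that the coefficients of $u$ and $\ub$ agree. This proves (R1).

Let $p$ be close to $\pb$, so that $u_p\in\mathcal B$. Write $m_i=\|v_i\|_E$, $\overline m_i=\|\overline v_i\|_E$, $\sigma_i=v_i/m_i$ and $\eta_i=\Phi_i(x_i)\overline\sigma_i$. Then
\[
D(u_p)=\kappa\sum_im_i\big(1-(\sigma_i,\eta_i)_E\big)=\frac\kappa2\sum_im_i\big(\|\sigma_i-\eta_i\|_E^2+1-\|\eta_i\|_E^2\big).
\]
Here $1-\|\eta_i\|_E^2\ge c|x_i-\overline x_i|^2$ and $\|\eta_i-\overline\sigma_i\|_E\le C|x_i-\overline x_i|$. Hence
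\[
\sum_i\big(|x_i-\overline x_i|^2+\|\sigma_i-\overline\sigma_i\|_E^2\big)\le C\,D(u_p).
\]
To control the masses, let $y=S(u_p)$. By \eqref{secant} and \eqref{dual},
\[
m_i(\sigma_i,\eta_i)_E-\overline m_i=\langle u_p-\ub,\Phi_i\overline\sigma_i\rangle=\big\langle y-\yb,L^*_{(y+\yb)/2}(\Phi_i\overline\sigma_i)\big\rangle .
\]
Thus $|m_i-\overline m_i|\le C\big(\|y-\yb\|_0+D(u_p)\big)$. Together with \eqref{growth}, these estimates give $J^s(u_p)-J^s(\ub)\ge c\|p-\pb\|^2$ near $\pb$. By Lemma \ref{smooth}, (R3) follows.

Hence $(y_d^s,\kappa)$ is regular. Taking first $\varepsilon$ and then $s$ small makes $y_d^s$ arbitrarily close to $y_d$.
\end{proof}

\section{Stability of the optimal control problem}

\subsection{Dependence on the target and the sparsity parameter}

We can now prove the main result.

\begin{theorem}\label{main}
The set of regular pairs is open in $\cH\times(0,\infty)$. For every $\kappa>0$, the set
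\[
\mathcal R_\kappa=\{y_d\in\cH:(y_d,\kappa)\text{ is regular}\}
\]
is open and dense in $\cH$. Near each regular pair, the unique optimal control is
\[
\sum_{i=1}^Nv_i(y_d,\kappa)\,\delta_{x_i(y_d,\kappa)},
\]
where $N$ is constant and $v_i$, $x_i$ are $C^1$ functions with values in $E\setminus\{0\}$ and $\Omega$. The optimal state is a $C^1$ function of $(y_d,\kappa)$ with values in $L^2(0,T;V)$.
\end{theorem}

\begin{proof}
Let $(y_d,\kappa)$ be regular. By Lemma \ref{smooth}, (R3) and the implicit function theorem, for nearby data the equation $\nabla_pf=0$ has exactly one solution in a fixed neighborhood of $\pb$. This solution is a $C^1$ function $P$ of the data, and the Hessian there remains coercive. We show that $P$ describes all global minimizers.

By (R2), there are $\theta>0$ and disjoint closed balls $B_i\subset\Omega$, centered at $\overline x_i$, on which $\psi>0$ and $\nabla^2\psi\le-2\theta I$. On $\overline\Omega\setminus\bigcup_i\operatorname{int}B_i$, the maximum of $\psi$ is less than $\kappa$.

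Let $(y_d^n,\kappa_n)\to(y_d,\kappa)$, and let $u_n$ be any corresponding optimal controls. By Theorem \ref{exist} and (R1), $u_n\overset{*}{\rightharpoonup}\ub$. By \eqref{adjconv} and \eqref{emb}, $\psi_n=\|\lambda_n(\cdot)\|_E$ converges to $\psi$ uniformly on $\overline\Omega$ and in $C^2(B_i)$. For large $n$,
\begin{equation}\label{conc}
\psi_n<\kappa_n\ \text{ outside }\bigcup_i\operatorname{int}B_i,\qquad\nabla^2\psi_n\le-\theta I\ \text{ on each }B_i .
\end{equation}
Since $\psi_n\le\kappa_n$, the set $\{\psi_n=\kappa_n\}$ has at most one point in each ball and no other points. It contains $\supp u_n$.

Testing with cutoff functions gives $v_i^n:=u_n(B_i)\rightharpoonup\overline v_i\ne0$ in $E$. For large $n$, each $B_i$ therefore contains exactly one point $x_i^n$ of the support. As $\psi(x_i^n)\to\kappa$, we have $x_i^n\to\overline x_i$. The directions $v_i^n/\|v_i^n\|_E=-\lambda_n(x_i^n)/\kappa_n$ converge strongly, so $v_i^n\to\overline v_i$ strongly.

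Thus $u_n=u_{p_n}$ with $p_n\to\pb$. Being a minimizer, $p_n$ is a critical point of $f$, so $p_n=P(y_d^n,\kappa_n)$ for large $n$. Condition (R2) holds for $u_n$ by \eqref{conc}. The sequences of data and of minimizers were arbitrary. Hence all data in a neighborhood are regular, with optimal control $u_P$. If $N=0$, \eqref{conc} gives $u_n=0$ directly.

The assertion on the states follows from Lemma \ref{smooth}, and density is Theorem \ref{dense}.
\end{proof}

\begin{corollary}
There is a dense $G_\delta$ set of targets in $\cH$ for each of which the regular values of $\kappa$ form an open dense subset of $(0,\infty)$. On every component of this subset, the number of point forces is constant, and their positions and signals are $C^1$ functions of $\kappa$.
\end{corollary}

\begin{proof}
Take the intersection of the sets $\mathcal R_\kappa$ over rational $\kappa>0$, and apply Baire's theorem and Theorem \ref{main}.
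\end{proof}

\begin{remark}
Since $\mathcal R_\kappa$ is open, the smooth targets in it are also dense. Exceptional values of $\kappa$ cannot be avoided. Indeed, if $y_d\ne S(0)$, then \eqref{foc} shows that optimal controls are nonzero for small $\kappa$. They vanish for large $\kappa$, because their adjoint states are bounded uniformly for $\kappa\ge1$. As $N$ is locally constant on the regular set, some value of $\kappa$ is not regular.
\end{remark}

\subsection{The control regions for a small Tikhonov parameter}

For $\gamma>0$ consider
\[
(\mathbf P^\gamma)\qquad\min_{u\in L^2(Q)^3}\ J(u)+\frac\gamma2\|u\|_{L^2(Q)^3}^2 .
\]
This problem has a solution by the argument of Theorem \ref{exist}.

\begin{theorem}\label{shape}
Let $(y_d,\kappa)$ be regular, with the notation of Definition \ref{regular}, and set
\[
h_i=\left(\frac{15\,\|\overline v_i\|_E\sqrt{\det H_i}}{16\sqrt2\,\pi}\right)^{2/5}.
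\]
Let $u_\gamma$ be any solutions of $(\mathbf P^\gamma)$. Then $u_\gamma\in C(\overline\Omega;E)$. For small $\gamma$, the set $\{x:u_\gamma(x)\ne0\}$ is the disjoint union of exactly $N$ nonempty open convex sets $\Omega_{i,\gamma}$, and $\|u_\gamma\|_{L^\infty(Q)^3}\le C\gamma^{-3/5}$.

Moreover, there are points $x_{i,\gamma}\to\overline x_i$ such that, as $\gamma\to0$,
\[
\gamma^{3/5}u_\gamma(x_{i,\gamma}+\gamma^{1/5}\xi)\to\Big(h_i-\tfrac12\,\xi\cdot H_i\xi\Big)_+\frac{\overline v_i}{\|\overline v_i\|_E}\quad\text{in }E,
\]
locally uniformly in $\xi\in\R^3$. The closures of $\gamma^{-1/5}(\Omega_{i,\gamma}-x_{i,\gamma})$ converge in Hausdorff distance to the ellipsoid $\{\xi:\xi\cdot H_i\xi\le2h_i\}$.
\end{theorem}

\begin{proof}
Spread each atom of $\ub$ uniformly over the ball of radius $\gamma^{1/5}$ about it. The resulting controls converge weakly-$*$ to $\ub$, have the same value of $j$, and have Tikhonov cost $O(\gamma^{2/5})$. Comparison gives $\limsup J(u_\gamma)\le J(\ub)$. Hence $u_\gamma\overset{*}{\rightharpoonup}\ub$ by (R1), and the adjoint states $\lambda_\gamma$ converge to $\lb$ in $Z$. In particular, $\psi_\gamma=\|\lambda_\gamma(\cdot)\|_E$ satisfies \eqref{conc}, with $\kappa_n=\kappa$, for small $\gamma$.

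The first-order condition says that $u_\gamma(x)$ minimizes
\[
v\mapsto(\lambda_\gamma(x),v)_E+\frac\gamma2\|v\|_E^2+\kappa\|v\|_E
\]
for almost every $x$. That is,
\begin{equation}\label{prox}
u_\gamma=-\frac1\gamma(\psi_\gamma-\kappa)_+\frac{\lambda_\gamma}{\psi_\gamma},
\end{equation}
with value $0$ where $\psi_\gamma\le\kappa$. So $u_\gamma$ is continuous and vanishes outside the balls $B_i$. Consequently $\int_{B_i}u_\gamma\,dx\rightharpoonup\overline v_i$ in $E$.

Fix $i$. On $B_i$, the function $\psi_\gamma$ has a unique maximum point $x_{i,\gamma}\to\overline x_i$, with value $\kappa+\eta_\gamma$, where $\eta_\gamma\to0$. Since $\overline v_i\ne0$, we have $\eta_\gamma>0$ for small $\gamma$. By \eqref{conc}, the set $\Omega_{i,\gamma}=B_i\cap\{\psi_\gamma>\kappa\}$ is open and convex, with diameter $O(\eta_\gamma^{1/2})$. On this set, $-\lambda_\gamma/\psi_\gamma$ converges uniformly to $\overline v_i/\|\overline v_i\|_E$. Therefore
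\[
\frac1\gamma\int_{B_i}(\psi_\gamma-\kappa)_+\,dx\to\|\overline v_i\|_E .
\]
Taylor's formula and the convergence in $C^2(B_i)$ give
\begin{equation}\label{taylor}
\eta_\gamma^{-1}\big(\psi_\gamma(x_{i,\gamma}+\eta_\gamma^{1/2}\xi)-\kappa\big)\to1-\tfrac12\,\xi\cdot H_i\xi
\end{equation}
locally uniformly. The positive part of the limit has integral $16\sqrt2\,\pi/(15\sqrt{\det H_i})$. Changing variables in the preceding integral, we find $\eta_\gamma\gamma^{-2/5}\to h_i$.

The two convergence statements now follow from \eqref{prox}, \eqref{taylor} and the diameter bound. The $L^\infty$ bound follows from \eqref{prox} and $Z\hookrightarrow L^\infty(Q)^3$.
\end{proof}

\begin{remark}
Impose the box constraints $a_k\le u_k\le b_k$ of \cite{G}, with $\min(-a_k,b_k)\ge C\gamma^{-3/5}$. Then $u_\gamma$ is admissible, so every global solution of the constrained problem solves $(\mathbf P^\gamma)$. Theorem \ref{shape} therefore describes these solutions as well.
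\end{remark}

\subsection{Arbitrary targets and a random sparsity parameter}

We now keep the target fixed and let the price of control vary slightly in space. Regard $\overline\Omega$ as a subset of a large torus $\mathbb T=(\R/\ell\mathbb Z)^3$. The functions
\[
\phi_k(x)=\ell^{-3/2}\big(\cos(2\pi k\cdot x/\ell)+\sin(2\pi k\cdot x/\ell)\big),\qquad k\in\mathbb Z^3,
\]
form an orthonormal basis of $L^2(\mathbb T)$. Write $\langle k\rangle=(1+|k|^2)^{1/2}$. Let $g=(g_k)$ be independent random variables with density $\varrho(s)=c\exp(-1/(1-s^2))$ on $(-1,1)$. Define
\[
\omega=1+\varepsilon\sum_k\langle k\rangle^{-4}g_k\phi_k,\qquad J_g(u)=F(u)+\kappa\int_\Omega\omega\,d|u| .
\]
The series converges uniformly and $|\omega-1|\le C\varepsilon$. Fix $\varepsilon_0>0$ such that $|\omega-1|\le\frac12$ for all $g$ and all $\varepsilon\le\varepsilon_0$.

We bound the size of the support by a sensitivity, and average the latter by integration by parts. This idea is familiar from the degrees of freedom of the lasso \cite{ZHT}. A support--sensitivity inequality is also used in \cite{J} for randomly reweighted mixture estimators.

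\begin{theorem}\label{random}
For every $y_d\in\cH$ and $\kappa>0$ there is $C>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$ there is a random variable $\mathcal N$, with $\mathbb E\,\mathcal N\le C/\varepsilon$, such that every global minimizer of $J_g$ is supported in at most $\mathcal N$ points.

Furthermore, for fixed $y_d$ and $\varepsilon$, almost surely the following holds: for almost every $\kappa>0$, all global minimizers of $J_g$ have finite support.
\end{theorem}

\begin{proof}
The proofs of Theorems \ref{exist} and \ref{first} show that minimizers exist and satisfy \eqref{foc} with $\kappa\omega(x)$ in place of $\kappa$. They obey $j(\ub)\le R_0:=2F(0)/\kappa$. Their adjoint states are thus bounded in $Z$, uniformly in $g$ and $\varepsilon$.

The value $m(g)=\min J_g$ is concave in $g$, and Lipschitz as a function of $\omega\in C(\overline\Omega)$. With $e_k$ denoting the coordinate vectors, define the measurable functions
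\[
d_k(g)=\liminf_{n\to\infty}\,n^2\big(2m(g)-m(g+e_k/n)-m(g-e_k/n)\big)\ge0 .
\]
Put $s_k=\kappa\varepsilon\langle k\rangle^{-4}$. For a real measure $\mu$ on $\Omega$, write
\[
\hat\mu(k)=\int\phi_k\,d\mu,\qquad\|\mu\|_*^2=\sum_k\langle k\rangle^{-6}\hat\mu(k)^2 .
\]
This norm is equivalent to that of $H^{-3}(\mathbb T)$.

\smallskip
\textbf{Step 1: redistributing mass.} Let $\ub$ minimize $J_g$, and let $\mu=\chi|\ub|$ with $\chi$ bounded and Borel. Fix a smooth function $\vartheta$ on $\R$ with $\vartheta(r)=r^{-1/2}$ for $r\ge\kappa^2/4$. By the first-order condition,
\[
\chi\ub=-\Theta\mu,\qquad\Theta=\vartheta(\|\lb\|_E^2)\,\lb .
\]
The space $H^3(\Omega)$ is an algebra, and composition with $\vartheta$ preserves its bounded sets. Hence $\Theta$ is uniformly bounded in $L^\infty(0,T;H^3(\Omega)^3)$. For $\varphi\in L^2(V_3)$, the function $\int_0^T\Theta\cdot\varphi\,dt$ therefore has an extension to $H^3(\mathbb T)$ of norm at most $C\|\varphi\|_3$. This gives $\|\chi\ub\|_{-3}\le C\|\mu\|_*$.

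If $|\tau\chi|\le1$, the linear terms in the expansion of $J_g((1+\tau\chi)\ub)$ cancel. By \eqref{exact}, \eqref{Qbound}, \eqref{secant} and Lemma \ref{lin},
\[
J_g\big((1+\tau\chi)\ub\big)\le m(g)+C_1\tau^2\|\mu\|_*^2 ,
\]
where $C_1>0$ does not depend on $g$, $\varepsilon$, $\ub$ or $\chi$. Use $(1\mp\tau\chi)\ub$ as competitors for $g\pm\tau e_k$, and add the two inequalities. We obtain
\begin{equation}\label{dk}
d_k(g)\ge2s_k\hat\mu(k)-2C_1\|\mu\|_*^2 .
\end{equation}

\smallskip
\textbf{Step 2: counting points.} Suppose that $\supp\ub$ has at least $n$ points. The measures $\chi|\ub|$ then form a space of dimension at least $n$. Choose $\mu^1,\dots,\mu^n$ in it, orthonormal for $\|\cdot\|_*$. Taking $\mu=\frac{s_k}{2C_1}\sum_l\widehat{\mu^l}(k)\,\mu^l$ in \eqref{dk} yields
\[
d_k(g)\ge\frac{s_k^2}{2C_1}\sum_{l=1}^n\widehat{\mu^l}(k)^2 .
\]
Consequently,
\[
n=\sum_{l=1}^n\|\mu^l\|_*^2\le\mathcal N(g):=2C_1\sum_k\langle k\rangle^{-6}s_k^{-2}d_k(g).
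\]

\smallskip
\textbf{Step 3: averaging.} As a function of $g_k$ alone, $m$ is concave and Lipschitz. Almost everywhere, $d_k$ is the density of the absolutely continuous part of the positive measure $-\partial_k^2m$. Since $\varrho(\pm1)=0$, integration by parts gives
\[
\mathbb E\,d_k\le\mathbb E[\zeta_k\,\partial_km],\qquad\zeta_k=\varrho'(g_k)/\varrho(g_k).
\]
Almost surely all the derivatives $\partial_km$ exist. In that case $\partial_km=s_k\int\phi_k\,d|\ub|$ for every minimizer $\ub$, because $\ub$ is a competitor for $g\pm\tau e_k$. For each finite set $\mathcal I\subset\mathbb Z^3$ we deduce
\[
\mathbb E\sum_{k\in\mathcal I}\langle k\rangle^{-6}s_k^{-2}d_k\le\frac{R_0}{\kappa\varepsilon}\,\mathbb E\|\Xi_{\mathcal I}\|_{L^\infty(\mathbb T)},\qquad\Xi_{\mathcal I}=\sum_{k\in\mathcal I}\langle k\rangle^{-2}\zeta_k\phi_k .
\]
The $\zeta_k$ are independent, identically distributed and symmetric, and all their moments are finite. The Bessel potential space $H^{1/4,16}(\mathbb T)$ embeds in $L^\infty(\mathbb T)$, since $16\cdot\frac14>3$. Khintchine's and Minkowski's inequalities thus give
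\[
\mathbb E\|\Xi_{\mathcal I}\|_{L^\infty}^{16}\le C\int_{\mathbb T}\mathbb E\Big|\sum_{k\in\mathcal I}\langle k\rangle^{-7/4}\zeta_k\phi_k(x)\Big|^{16}dx\le C\Big(\sum_{k\in\mathbb Z^3}\langle k\rangle^{-7/2}\Big)^8<\infty .
\]
This bound does not depend on $\mathcal I$. By monotone convergence, $\mathbb E\,\mathcal N\le C/\varepsilon$.

Finally, $d_k$ is jointly measurable in $(g,\kappa)$, and $\mathcal N$ is finite exactly when $\sum_k\langle k\rangle^2d_k$ is finite. The last assertion follows from Fubini's theorem.
\end{proof}

\begin{remark}
Theorem \ref{random} asserts finite support only, not uniqueness or nondegeneracy. The genericity in Theorem \ref{main} is topological, and we do not claim that the exceptional targets form a null set. Its proof uses observation on all of $Q$, in Steps 1 and 3 of the proof of Theorem \ref{dense}.
\end{remark}

\noindent\textbf{Note on Theorem \ref{shape}.} Ellipsoidal supports at the analogous scale $\gamma^{1/(d+2)}$ in dimension $d$ also occur in quadratically regularized optimal transport; see A. Gonz\'alez-Sanz and M. Nutz, \emph{Geometry and convergence of quadratically regularized optimal transport II}, arXiv:2610.02077 (2026).

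\end{document}
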